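# Differential Privacy Raises the Worst-Case Round Complexity of First-Order Distributed Nonconvex Optimization by a Factor log d in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether distributed nonconvex optimization can be made private at no cost in communication. Without privacy, $O(K\sqrt\gamma)$ rounds suffice, where $\gamma$ is the eigengap of the network and $K$ is the iteration complexity of gradient descent. We show that differential privacy, at any fixed level, raises the optimal worst-case complexity of first-order protocols to $\Theta(K\sqrt\gamma\log d)$ in dimension $d$. The result requires a sufficiently large number $N$ of nodes and a privacy slack $\delta\le1/(4KN^2)$. It also requires $d$ to exceed a fixed polynomial in $K$, $\gamma$ and $\log(NQ/\delta)$, where $Q$ bounds the gradient queries per node. The lower bound holds even with secure links, shared secret keys and privacy only against single curious nodes. A proximal primal-dual method with accumulating masks attains it while remaining private when all messages are public. Both statements follow from bounds for arbitrary graphs, which identify the source of the cost as the distance at which a node reaches about $\sqrt d$ other nodes.

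## I. INTRODUCTION

Agents in a network often minimize a nonconvex average of losses that they wish to keep confidential. An algorithm for this task should use few communication rounds and disclose little. We study whether the second demand limits the first.

Let $\bar M$ be the smoothness constant, $\Delta$ the initial gap and $\epsilon$ the target for the squared stationarity error, and put $K=\bar M\Delta/\epsilon$. Without privacy, Chebyshev acceleration gives $O(K\sqrt\gamma)$ rounds [2], [3], and this order is optimal in the worst case [2], [5], [6]. Ou and Lu [1] obtain the same order with their method RPP-CA, which masks its messages by noise no larger than a multiple of the last local step. They conclude that privacy protection need not increase communication. They do not formalize privacy, and they note that their masks must vanish.

Differentially private methods are known for networks [7], [9]–[11] and for centralized or server-based systems [8], [12], [13]. Known lower bounds concern attainable accuracy [12], [17], the number of gradients [14], adaptivity with a server [22], or the number of messages needed for a sum [15]. The closest in spirit is [14], which proves dimension-dependent running-time costs of privacy without a network. To our knowledge, no earlier result excludes a private protocol with $O(K\sqrt\gamma)$ rounds at accuracies that private protocols can reach.

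We prove the following.

1) **A lower bound on every graph** (Theorem 2). Suppose $\delta$ is small and every ball of radius $h$ has fewer than $\sqrt d$ nodes, up to factors depending on $K$, the privacy parameters and $\log(NQ)$. Then every private first-order protocol needs $\Omega(Kh)$ rounds. The protocol may be randomized and nonlinear, and its messages may have any length.

2) **An upper bound on every sufficiently large graph** (Theorem 1). We let the masks of RPP-CA accumulate and retune its preconditioner. The method is differentially private, needs no global gradient bound, and loses only a logarithmic factor in rounds. With correlated masks, it needs $O(K(h+\sqrt\gamma))$ rounds once every ball of radius $h$ has about $\sqrt{dK}$ nodes.

3) **The worst-case price of privacy** (Theorem 3). In the regime stated in the abstract, the two bounds meet at $\Theta(K\sqrt\gamma\log d)$. Thus no differentially private masking scheme preserves the communication guarantee of [1] there.

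| Result | Privacy (Definition 1) | Rounds |
|---|---|---|
| [2], [3], RPP-CA [1] | no formal guarantee | $O(K\sqrt\gamma)$ |
| Lower bounds [2], [5], [6] | not required | $\Omega(K\sqrt\gamma)$ |
| **Our algorithm** | strong | $O(K\sqrt\gamma\log d)$ |
| **Our lower bound** | weak | $\Omega(K\sqrt\gamma\log d)$ |

*Table I. Worst-case round complexity. The last two rows assume a fixed privacy level and the conditions of Theorem 3.*

Section II defines the model and Section III presents the algorithm. Section IV states the bounds for general graphs, Section V matches them, and Section VI concludes. All proofs are in the Appendix.

*Notations:* For $\mathbf x=(x_1,\dots,x_N)\in\mathbb R^{Nd}$, let $\bar x=\frac1N\sum_ix_i$, $\mathbf x_\perp=(x_i-\bar x)_i$ and $\|\mathbf x\|_N^2=\|\mathbf x\|^2/N$. The set of nodes within distance $h$ of $v$ is $\mathcal B(v,h)$. Its smallest and largest sizes over $v$ are $b_-(h)$ and $b_+(h)$. All constants hidden in $O$, $\Omega$ and $\Theta$ in the theorems are absolute.

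## II. PROBLEM FORMULATION

The nodes $1,\dots,N$ of a connected undirected graph, with $N\ge2$, seek a stationary point of $f=\frac1N\sum_if_i$. Node $i$ holds $f_i:\mathbb R^d\to\mathbb R$. An *instance* is a tuple $(f_1,\dots,f_N)$ satisfying the following assumption.

**Assumption 1.** Each $f_i$ is $\bar M$-smooth with $\|\nabla f_i(0)\|^2\le\bar M\Delta$, and $f(0)-\inf f\le\Delta$.

Thus $\Delta$ controls the initial gap and the initial gradients, both of which also enter the bound of [1]. Our algorithm uses a weight matrix.

**Assumption 2.** The symmetric matrix $\mathbf P\in\mathbb R^{N\times N}$ has $p_{ij}=0$ for distinct nonadjacent $i,j$. Its null space is spanned by $\mathbf 1$, and its other eigenvalues lie in $[1,\gamma]$, where $\gamma>1$.

We measure stationarity and consensus together by
$$\operatorname{Err}(\mathbf x)=\Big\|\frac1N\sum_i\nabla f_i(x_i)\Big\|^2+\bar M^2\|\mathbf x_\perp\|_N^2 .$$

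**Protocols.** A protocol may depend on the graph and on all parameters. Each node starts with a random seed. The seeds are independent of the instance but may be arbitrarily correlated, which allows shared keys.

An $R$-round protocol has phases $1,\dots,R+1$. In each phase, node $i$ adaptively queries points $x$ and receives $(f_i(x),\nabla f_i(x))$. This is its only access to $f_i$. At the end of each of the first $R$ phases, it sends an arbitrary message to each neighbor. At the end of the last phase, it outputs $\hat x_i$. We count the output as a query and allow at most $Q$ queries per node.

The protocol is *$\epsilon$-accurate* if $\mathbb E\operatorname{Err}(\hat{\mathbf x})\le\epsilon$ on every instance. The *view* of a node consists of its seed, its oracle replies and the messages it receives.

Fix $\xi>0$, $\delta\in(0,1)$ and $s\in(0,1]$. Two laws $\mathbb P,\mathbb P'$ are *$(\xi,\delta)$-close* if $\mathbb P(A)\le e^\xi\mathbb P'(A)+\delta$ for every event $A$, and likewise with the laws exchanged.

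**Definition 1.** Consider any node $i$ and any two instances that differ only in $f_i$.

- A protocol is *strongly private* if the joint laws of all messages and all seeds other than that of $i$ are always $(\xi,\delta)$-close.
- It is *weakly private* if, whenever $\sup_x\|\nabla f_i(x)-\nabla f_i'(x)\|\le s\sqrt\epsilon$, the laws of the view of each single node $v\ne i$ are $(\xi,\delta)$-close.

Strong privacy hides the whole objective from an eavesdropper who colludes with all other nodes. Weak privacy is a form of network differential privacy [9]. It hides only small changes, and it involves neither eavesdropping nor collusion. Strong privacy implies weak privacy, because the view of $v$ is determined by the messages, its seed and $f_v$.

## III. ALGORITHM DEVELOPMENT

Fix an integer $h\ge0$ and set
$$n=b_-(h),\quad T=\lceil12K\rceil,\quad \mu=\frac{\xi^2}{4(\xi+\ln(1/\delta))},\quad \sigma^2=\frac{2dT}{\mu\,n(n+1)} .\tag{1}$$

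### A. Distributed Implementation

Choose a maximal set of centers at pairwise distances greater than $2h$. Assign each node to its nearest center, breaking ties by the smallest index. Each resulting *cell* contains a ball of radius $h$, so it has at least $n$ nodes. It also has a spanning tree of depth at most $2h$. Hence the orthogonal projection $\Pi$ that averages within cells can be applied in $4h$ rounds.

Starting from $\mathbf x^0=\mathbf d^0=0$, for $k=0,\dots,T-1$ the nodes compute
$$\begin{aligned}
\mathbf z^k&=\Pi\mathbf x^k,\qquad g_i^k=\nabla f_i(z_i^k)+r_i^k,\\
\mathbf x^{k+1}&=\mathbf x^k-\mathbf G\big(\Pi\mathbf g^k+\rho\mathbf L(\mathbf x^k+\mathbf d^k)\big),\\
\mathbf d^{k+1}&=\mathbf d^k+\mathbf x^{k+1}.
\end{aligned}\tag{2}$$
They output $\mathbf x^k$ for a public index $k$ drawn uniformly from $\{0,\dots,T-1\}$.

For $h=0$, the cells are singletons and $\Pi=\mathbf I$. Then (2) is the iteration of [1] without dual momentum or state masks.

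### B. Privacy Protection Mechanism

The masks are
$$r_i^0=2\sqrt{\bar M\Delta/\mu}\;w_i^0,\qquad r_i^k=r_i^{k-1}+2\bar M\sqrt{T/\mu}\;\|z_i^k-z_i^{k-1}\|\,w_i^k .\tag{3}$$
The seed of node $i$ consists of its vectors $w_i^k$ and the public index. Independently for each $k$ and each cell $\mathcal C$, the vector $(w_i^k)_{i\in\mathcal C}$ is centered Gaussian with inverse covariance $\frac12(\mathbf I+\mathbf 1\mathbf 1^{\mathsf T})\otimes\mathbf I_d$. Therefore $w_i^k$ has conditional covariance $\mathbf I_d$ given all other seeds, while
$$\mathbb E\Big\|\sum_{i\in\mathcal C}w_i^k\Big\|^2=\frac{2d|\mathcal C|}{|\mathcal C|+1}.\tag{4}$$
For $h=0$, each node draws independent standard Gaussians. For $h>0$, the correlated seeds require a trusted setup before the run.

For $h=0$, rule (3) keeps a mean-square version of the bound on mask increments in [1, Assumption 4] and drops the bound on the masks themselves. Calibrating the noise on gradient differences to the step length is due to [12], [13]. Correlated noise that cancels under averaging is used in [11].

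### C. Design of the Acceleration Scheme

The stepsize in [1] is inversely proportional to the noise level when that level is large. For (3), this rule would cost a power of $d$. We keep a large stepsize for the network average and damp only the disagreement. Let
$$\alpha=\frac1{2\bar M},\quad\omega=\frac1{7\sqrt{1+4\sigma^2}},\quad\rho=\frac1{\alpha\omega},\quad\tau=\Big\lceil\frac{\sqrt\gamma}2\ln\frac{24}\omega\Big\rceil .$$
With $\mathsf T_\tau$ the Chebyshev polynomial of degree $\tau$, define
$$q(\lambda)=\frac{\mathsf T_\tau\big(\frac{\gamma+1-2\lambda}{\gamma-1}\big)}{\mathsf T_\tau\big(\frac{\gamma+1}{\gamma-1}\big)},\qquad
\mathbf L=\frac{\mathbf I-q(\mathbf P)}{1+\omega/12}\otimes\mathbf I_d,\qquad
\mathbf G=\alpha\mathbf I-\alpha(1-\omega)\mathbf L .$$
A product with $\mathbf L$ takes $\tau$ rounds, so one iteration takes at most $8h+2\tau$ rounds.

## IV. COMPLEXITY ANALYSIS

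### A. Upper Bound

The first lemma describes the damping, and the second gives privacy.

**Lemma 1.** *Under Assumption 2, on the subspace $\{\mathbf x:\bar x=0\}$ we have $\|\mathbf G\|\le\frac76\alpha\omega$ and $\|\mathbf I-\rho\mathbf G\mathbf L\|\le\frac16$.*

**Lemma 2.** *Protocol (2)–(3) is strongly private.*

**Theorem 1.** *Suppose Assumptions 1–2 hold, $K\ge1$, and*
$$N\ge\frac{32\,dT^2}{\mu(n+1)}.\tag{5}$$
*Then protocol (2)–(3) is strongly private and $\epsilon$-accurate. It uses $T$ gradients per node, and its number of rounds is*
$$O\Big(Kh+K\sqrt\gamma\,\ln\Big(2+\frac{dK}{\mu\,b_-(h)^2}\Big)\Big).\tag{6}$$
*Without masks, taking $h=\sigma=0$, it is $\epsilon$-accurate in $O(K\sqrt\gamma)$ rounds for every $N$.*

### B. Lower Bound

We construct a chain of hidden vectors that must be found in order. Half of the nodes can learn the next vector, and the other half need it to continue. Each node's copy carries a small individual fingerprint. An estimate assembled from few copies exposes one of these fingerprints. A private protocol must therefore wait for distant copies at every link of the chain.

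Gated chains with random directions come from [16], and alternating a chain between groups of nodes comes from [2], [4]. The tracing argument follows [17], [18], in a Gaussian-prior form close to [19]. Our contribution is to apply tracing, at each link, to the nodes that can influence a given query in time.

Fix smooth nonincreasing functions $\psi,\phi$ on $[0,\infty)$ such that:

- $\psi=1$ on $[0,\frac14]$ and $\psi=0$ on $[\frac12,\infty)$;
- $\phi$ is constant near $0$, $|\phi'|\le1$, $\phi'=-1$ on $[\frac18,6]$, and $\phi=0$ on $[7,\infty)$.

Let $\ell\ge2$ be a constant such that $\phi(\|y\|)$ and $\psi(\|y'\|)\phi(\|y\|)$ are $(\ell-1)$-smooth with squared gradient norms at most $\ell$. It can be chosen independently of the dimension, since the Hessian of a radial function $\varphi(\|y\|)$ has eigenvalues $\varphi''(\|y\|)$ and $\varphi'(\|y\|)/\|y\|$. Put
$$J=\Big\lfloor\frac K{17500\,\ell}\Big\rfloor,\qquad m=\Big\lfloor\frac dJ\Big\rfloor,\qquad a=\frac s{200\,\ell},\qquad\nu=50\sqrt\epsilon,$$
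and assume $d\ge J\ge1$. Split the first $Jm$ coordinates of a point $y\in\mathbb R^d$ into blocks $y_1,\dots,y_J\in\mathbb R^m$.

Node $i$ is a *holder* of level $j$ if $i\equiv j\pmod2$, and a *seeker* of level $j$ otherwise. Each group has at least $N/3$ nodes. For every level $j$ and every holder $i$ of it, draw independently
$$\theta_j,\ \zeta_{ij}\sim\mathcal N(0,\mathbf I_m/m),\qquad\text{and set}\quad u_{ij}=\theta_j+a\zeta_{ij}.$$
With $\chi(y)=\frac12(\|y\|-2)_+^2$, define
$$\begin{aligned}
F_i(y)&=\sum_{j=1}^J\chi(y_j)-\sum_{j:\ i\text{ holds }j}\psi(\|y_{j-1}-\theta_{j-1}\|)\,\phi(\|y_j-u_{ij}\|),\\
f_i(x)&=\frac{\ell\nu^2}{\bar M}F_i(y),\qquad y=\frac{\bar Mx}{\ell\nu}.
\end{aligned}\tag{7}$$
For $j=1$, the factor $\psi$ is replaced by $1$. We call the $j$-th term of the second sum *link $j$*, and we describe all queries in the coordinates $y$. The draw is *regular* if $\frac12\le\|\theta_j\|^2\le4$ and $\|\zeta_{ij}\|\le2$ for all $j$ and all holders $i$.

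**Lemma 3.** *For every draw, (7) satisfies Assumption 1, and it still does after any links are deleted. For a regular draw, $\|\nabla f(x)\|\ge\nu/10$ whenever $\|y_J-\theta_J\|>\frac14$.*

A *$j$-hit* is a query by a seeker of level $j$ with $\|y_j-\theta_j\|<\frac12$. It is *early* if it occurs in a phase $t\le j(h+1)$. The next lemma is the main step.

**Lemma 4.** *Let $b=b_+(h)$ and $p=Q\exp\big(\xi-a^2m/(32b^2)\big)$. Run a weakly private protocol on (7). With probability at least $1-NJb(6p+\delta)$, the draw is regular and there is no early hit.*

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Take any connected graph and any integer $h\ge0$, and suppose*
$$K\ge C_0,\qquad\delta\le\frac1{4NKb_+(h)},\qquad d\ge\frac{C_0K}{s^2}\,b_+(h)^2\big(\xi+\ln(NKQ)\big).\tag{8}$$
*Then every weakly private, $\epsilon$-accurate protocol with at most $Q$ queries per node uses at least $c_0K(h+1)$ rounds.*

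The two theorems involve the same power of the ball size. Suppose all balls of radius $h\ge\sqrt\gamma$ have $b$ nodes, and the conditions on $K$, $N$ and $\delta$ hold. Then $O(Kh)$ rounds suffice when $b^2\ge dK/\mu$. On the other hand, $\Omega(Kh)$ rounds are necessary when
$$b^2\le\frac{s^2d}{C_0K(\xi+\ln(NKQ))}.$$
For fixed $K$, $\xi$ and $s$, both thresholds are $b\approx\sqrt d$, up to logarithmic factors in $N$, $Q$ and $1/\delta$.

## V. WORST-CASE NETWORKS

Privacy does not raise the bound $O(K\sqrt\gamma)$ on every graph. If $h$ is the diameter, then $n=N$, and (5) makes the logarithm in (6) bounded. Hence correlated masks attain $O(K\sqrt\gamma)$ rounds on paths, rings and square grids that satisfy (5), with $\mathbf P$ the scaled Laplacian. The hard networks are subdivided expanders.

**Lemma 5.** *There is an absolute constant $\gamma_0\ge48$ with the following property. For all integers $l\ge1$ and $N\ge6l$, some connected $N$-node graph of maximum degree three has Laplacian eigengap at most $\gamma_0l^2$ and satisfies $b_+(kl)\le6l\,2^k$ for every integer $k\ge0$.*

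Let $R^\star$ be the least number of rounds of an $\epsilon$-accurate private protocol with at most $Q$ queries per node, maximized over the $N$-node graphs that admit a matrix as in Assumption 2. Write
$$\bar d=\frac d{1+\xi},\qquad\Lambda=\frac{\gamma K(1+1/\xi)}{s^2}\ln\frac{NQ}\delta .$$

**Theorem 3.** *There is an absolute constant $C$ such that, if*
$$\gamma,K\ge C,\quad Q\ge13K,\quad\delta\le\frac1{4KN^2},\quad N\ge\frac{CdK^2}\mu,\quad\bar d\ge C\Lambda^2,$$
*then, for both weak and strong privacy,*
$$R^\star=\Theta\Big(\frac{\bar M\Delta}{\epsilon}\,\sqrt\gamma\,\ln\frac d{1+\xi}\Big).$$
*The upper bound is attained with $h=0$, so it needs no secret correlation between nodes.*

For example, fix $\gamma,K\ge C$, $\xi$ and $s$, and take $N=d^2$, $\delta=N^{-3}$ and $Q=\lceil\exp(d^{1/3})\rceil$. All conditions hold for large $d$. On the graphs of Lemma 5, the number of rounds needed without privacy stays bounded, while the number needed with privacy grows as $\ln d$.

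## VI. CONCLUSIONS

For first-order protocols in the regime of Theorem 3, differential privacy multiplies the optimal worst-case round complexity by $\Theta(\log(d/(1+\xi)))$. Secure links and shared keys cannot remove this factor. A retuned proximal primal-dual method with accumulating masks pays no more, even against a global eavesdropper. We have not determined the complexity in low dimension or for larger $\delta$, and we do not claim that the size condition (5) is necessary.

## VII. APPENDIX

### A. Proof of Lemma 1

We have $q(0)=1$, and on $[1,\gamma]$,
$$|q|\le2\Big(\frac{\sqrt\gamma-1}{\sqrt\gamma+1}\Big)^\tau\le2e^{-2\tau/\sqrt\gamma}\le\frac\omega{12}.$$
Thus $\mathbf L$ vanishes on consensus vectors, and its other eigenvalues $\lambda$ lie in $[1-\omega/6,1]$. The corresponding eigenvalues of $\mathbf G$ are
$$\alpha\big(\omega+(1-\omega)(1-\lambda)\big)\in[\alpha\omega,\tfrac76\alpha\omega].$$
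Those of $\rho\mathbf G\mathbf L$ therefore lie in $[\frac56,\frac76]$. ∎

### B. Proof of Lemma 2

Say that a mechanism has *cost* $c$ if its laws on the two inputs have Rényi divergence of order $\lambda$ at most $\lambda c$, in both directions and for all $\lambda>1$. We use three facts from [20].

- Adding $\mathcal N(0,\varsigma^2\mathbf I)$ to a vector that changes by at most $D$ has cost $D^2/(2\varsigma^2)$.
- Costs add under adaptive composition.
- Cost $\mu$ implies $(\mu+2\sqrt{\mu\ln(1/\delta)},\delta)$-closeness.

Condition on all seeds other than that of node $i$. Their law does not depend on $f_i$. The vectors $w_i^k$ are now independent Gaussians with fixed means and identity covariance. All messages are functions of $g_i^0,\dots,g_i^{T-1}$, and $z_i^k$ is a function of $g_i^0,\dots,g_i^{k-1}$. These functions do not involve $f_i$.

Replacing $f_i$ changes $\nabla f_i(0)$ by at most $2\sqrt{\bar M\Delta}$, so releasing $g_i^0$ costs $\mu/2$. Given the earlier releases, it changes $\nabla f_i(z_i^k)-\nabla f_i(z_i^{k-1})$ by at most $2\bar M\|z_i^k-z_i^{k-1}\|$. Releasing $g_i^k-g_i^{k-1}$ therefore costs $\mu/(2T)$. If the step is zero, this release is zero on both inputs.

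The total cost is at most $\mu$. By (1),
$$\sqrt\mu\le\sqrt{\xi+\ln(1/\delta)}-\sqrt{\ln(1/\delta)},$$
which gives $\mu+2\sqrt{\mu\ln(1/\delta)}\le\xi$. ∎

### C. Proof of Theorem 1

Privacy is Lemma 2, and $T(8h+2\tau)$ is of order (6). For accuracy, let all sums run over $k=0,\dots,T-1$ and define the finite quantities
$$\begin{aligned}
U&=\frac\Delta{\bar M}+\sum\mathbb E\|\mathbf x^{k+1}-\mathbf x^k\|_N^2,& X&=\sum\mathbb E\|\mathbf x_\perp^{k+1}\|_N^2,\\
S&=\sum\mathbb E\|\bar x^{k+1}-\bar x^k\|^2,&\Gamma&=\sum\mathbb E\|\nabla f(\bar x^k)\|^2 .
\end{aligned}$$

**(i) Masks.** The mask increments are martingale differences. Given the past, their scale in (3) is constant on each cell, and different cells are independent. Since $\Pi$ is a contraction, (4) gives, for $k\ge1$,
$$\begin{aligned}
\mathbb E\|\Pi(\mathbf r^k-\mathbf r^{k-1})\|_N^2&\le4\sigma^2\bar M^2\,\mathbb E\|\mathbf x^k-\mathbf x^{k-1}\|_N^2,\\
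\mathbb E\|\bar r^k-\bar r^{k-1}\|^2&\le\frac{4n\sigma^2\bar M^2}N\,\mathbb E\|\mathbf x^k-\mathbf x^{k-1}\|_N^2 .
\end{aligned}$$
Set $\mathbf r^{-1}=\mathbf g^{-1}=0$. The same bounds hold for $k=0$, with $\Delta/\bar M$ in place of the expected squared step. By Assumption 1,
$$\sum\mathbb E\|\Pi(\mathbf g^k-\mathbf g^{k-1})\|_N^2\le(1+4\sigma^2)\bar M^2U.\tag{9}$$
Condition (5) reads $N\ge16nT\sigma^2$. Orthogonality of the increments then gives
$$\sum\mathbb E\|\bar r^k\|^2\le\frac{4nT\sigma^2}N\bar M^2U\le\frac14\bar M^2U.\tag{10}$$

**(ii) Disagreement.** Set $\mathbf x^{-1}=0$. Subtracting consecutive updates in (2) gives
$$\mathbf x^{k+1}=(\mathbf I-\rho\mathbf G\mathbf L)(2\mathbf x^k-\mathbf x^{k-1})-\mathbf G\Pi(\mathbf g^k-\mathbf g^{k-1}),$$
which also holds for $k=0$. Project onto $\{\bar x=0\}$ and apply Lemma 1, Minkowski's inequality and (9):
$$\sqrt X\le\tfrac12\sqrt X+\tfrac76\alpha\omega\bar M\sqrt{(1+4\sigma^2)U}=\tfrac12\sqrt X+\tfrac1{12}\sqrt U .$$
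Since also $U\le\Delta/\bar M+S+4X$, we obtain
$$X\le\frac U{36},\qquad S\ge\frac89U-\frac\Delta{\bar M}.\tag{11}$$

**(iii) Descent.** The average satisfies $\bar x^{k+1}=\bar x^k-\alpha\bar g^k$. Let $e^k=\bar g^k-\nabla f(\bar x^k)$. Then $\|e^k\|\le\bar M\|\mathbf x_\perp^k\|_N+\|\bar r^k\|$, so (10) and (11) yield
$$\sum\mathbb E\|e^k\|^2\le\tfrac59\bar M^2U.$$
Smoothness and $\alpha=1/(2\bar M)$ give
$$f(\bar x^{k+1})\le f(\bar x^k)-\frac{\|\nabla f(\bar x^k)\|^2}{4\bar M}-\frac{\bar M}2\|\bar x^{k+1}-\bar x^k\|^2+\frac{\|e^k\|^2}{4\bar M}.$$
Summing gives $\Gamma+2\bar M^2S\le4\bar M\Delta+\frac59\bar M^2U$. By (11), $\Gamma+\bar M^2U\le6\bar M\Delta$.

Finally, $\operatorname{Err}(\mathbf x)\le2\|\nabla f(\bar x)\|^2+3\bar M^2\|\mathbf x_\perp\|_N^2$. Hence
$$\mathbb E\operatorname{Err}(\hat{\mathbf x})\le\frac{2\Gamma+3\bar M^2X}T\le\frac{12\bar M\Delta}T\le\epsilon .$$
Without masks, (9) and (10) hold with $\sigma=0$ for every $N$, and the same proof applies. ∎

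### D. Proof of Lemma 3

The function $\chi$ is half the squared distance to a ball, so it is convex and $1$-smooth. It vanishes near $0$. The links of one node use disjoint blocks. Thus $F_i$ is $\ell$-smooth and $\|\nabla F_i(0)\|^2\le\ell J$.

Since $0\le\phi\le7$, the average $F=\frac1N\sum_iF_i$ satisfies $F(0)\le0$ and $F\ge-7J$. These facts survive the deletion of links. They imply Assumption 1, because $\nabla f_i(x)=\nu\nabla F_i(y)$ and $7J\ell\nu^2\le\bar M\Delta$.

Now let the draw be regular, so that $\|u_{ij}-\theta_j\|\le2a\le\frac18$. Let $j$ be the first level with $t:=\|y_j-\theta_j\|>\frac14$. Differentiate $F$ in block $j$ along $e=(y_j-\theta_j)/t$. There are three contributions, all nonnegative.

- Link $j+1$, if present, contributes nonnegatively because $\psi'\le0\le\phi$.
- The term $\chi(y_j)$ contributes at least $\chi(y_j)/t$, by convexity and $\chi(\theta_j)=0$. For $t\ge5$, this is at least $(t-4)^2/(2t)\ge\frac1{10}$.
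- In link $j$, the factor $\psi$ equals $1$. The cosine between $y_j-u_{ij}$ and $e$ is at least $(t-\frac18)/(t+\frac18)\ge\frac13$. For $t\le5$, we have $\phi'(\|y_j-u_{ij}\|)=-1$, so the holders together contribute at least $\frac19$.

Hence $\|\nabla F(y)\|\ge\frac1{10}$. ∎

### E. Proof of Lemma 4

The *$j$-direction* of a query is $y_j/\|y_j\|$, or $0$ if $y_j=0$. We bound three kinds of bad events, and then show that no early hit occurs outside them.

**(i) Irregular draws.** For $\theta\sim\mathcal N(0,\mathbf I_m/m)$, the chi-square Chernoff bounds give
$$\mathbb P(\|\theta\|^2>4)\le(4e^{-3})^{m/2},\qquad\mathbb P(\|\theta\|^2<\tfrac12)\le(\sqrt e/2)^{m/2}.$$
Both are at most $e^{-m/16}\le p$. The draw is therefore irregular with probability at most $(N+2)Jp\le2NJp$.

**(ii) Exposed fingerprints.** Fix a level $j$ and a seeker $v$ of that level. Let $H_{jv}$ be the set of holders of level $j$ in $\mathcal B(v,h)$. Then $v\notin H_{jv}$, so $|H_{jv}|\le b-1$. For $i\in H_{jv}$, let $A_{jvi}$ be the event that some query of $v$ has a $j$-direction $e$ with
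$$\langle e,\zeta_{ij}\rangle>\frac a{4b}.\tag{12}$$

Form a second instance by replacing $\zeta_{ij}$ with an independent copy $\zeta'$. On that instance, the queries of $v$ are independent of $\zeta_{ij}$. By a Gaussian tail bound and a union bound, one of them satisfies (12) with probability at most $Q\exp(-a^2m/(32b^2))$.

If $\|\zeta_{ij}\|\le2$ and $\|\zeta'\|\le2$, the gradients of node $i$ in the two instances differ everywhere by at most $\nu\ell\cdot4a=s\sqrt\epsilon$. Conditionally on all vectors defining the two instances, (12) defines an event about the view of $v$. Applying weak privacy conditionally and then averaging gives
$$\mathbb P(A_{jvi})\le p+\delta+2\,\mathbb P(\|\zeta'\|>2)\le3p+\delta .$$

**(iii) Lucky guesses.** For the same $j$ and $v$, define an auxiliary instance $\mathcal I_{jv}$. Delete link $j+1$, if it exists, at every node. Delete link $j$ at every node outside $\mathcal B(v,h)$. Run the protocol on $\mathcal I_{jv}$ with the same seeds.

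This run depends on the Gaussian vectors of level $j$ only through $(u_{ij})_{i\in H_{jv}}$. Put
$$Z_{jv}=\theta_j-\frac1a\sum_{i\in H_{jv}}\zeta_{ij}.\tag{13}$$
For each $i\in H_{jv}$, the cross-covariance of $Z_{jv}$ and $u_{ij}=\theta_j+a\zeta_{ij}$ is $\mathbf I/m-\mathbf I/m=0$. These vectors are jointly Gaussian, and they are independent of the seeds and the other levels. Thus $Z_{jv}$ is independent of the entire auxiliary run.

Each coordinate of $Z_{jv}$ has variance $(1+|H_{jv}|/a^2)/m\le b/(a^2m)$. Let $E_{jv}$ be the event that some query of $v$ in the auxiliary run has a $j$-direction $e$ with $\langle e,Z_{jv}\rangle>\frac14$. Then
$$\mathbb P(E_{jv})\le Q\exp\big(-a^2m/(32b)\big)\le p .$$

Together, the events in (i)–(iii) have probability at most
$$2NJp+NJb(3p+\delta)+NJp\le NJb(6p+\delta).$$

**(iv) No early hit.** Suppose that none of these events occurs, but the true run has an early hit. Let $j$ be the smallest level with an early hit. Let $t\le j(h+1)$ be the first phase containing a $j$-hit. Choose a node $v$ that makes one in this phase, and let $y$ be its first such query.

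We claim that $v$ also queries $y$ in the run on $\mathcal I_{jv}$. Consider the pairs of a node $i$ and a phase $t'$ with
$$1\le t'\le t-\operatorname{dist}(i,v).\tag{14}$$
For the pair $(v,t)$, consider only the queries preceding $y$. At every true query belonging to these pairs, the deleted links vanish together with their gradients, for the following reasons.

- Link $j+1$ belongs to the seekers of level $j$, and none of these queries is a $j$-hit. Hence its factor $\psi$ and the derivative of that factor are zero.
- A holder of level $j$ outside $\mathcal B(v,h)$ has $t'\le(j-1)(h+1)$. For $j=1$, there is no such phase. For $j\ge2$, this node is a seeker of level $j-1$. By minimality of $j$, its query is not a $(j-1)$-hit, so link $j$ and its gradient vanish.

The true replies to these queries are therefore also the correct replies for $\mathcal I_{jv}$. If $(i,t')$ satisfies (14), so does every earlier phase of $i$ and of its neighbors. Induction over phases, and over queries within a phase, shows that the two runs agree on all these pairs until $v$ issues $y$. This proves the claim.

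Let $e$ be the $j$-direction of $y$. Since neither $E_{jv}$ nor any $A_{jvi}$ occurs, (13) gives
$$\langle e,\theta_j\rangle=\langle e,Z_{jv}\rangle+\frac1a\sum_{i\in H_{jv}}\langle e,\zeta_{ij}\rangle\le\frac14+\frac14=\frac12 .$$
On the other hand, $\|y_j-\theta_j\|<\frac12$ and $\|\theta_j\|^2\ge\frac12$ imply
$$2\langle y_j,\theta_j\rangle>\|y_j\|^2+\tfrac14\ge\|y_j\|.$$
Thus $y_j\ne0$ and $\langle e,\theta_j\rangle>\frac12$, a contradiction. ∎

### F. Proof of Theorem 2

For large $C_0$, (8) gives $d\ge J\ge1$. Hence $J\ge K/(35000\ell)$ and $m\ge d/(2K)$. Since $b\le N$ and $24J\le K$, (8) also gives
$$\frac{a^2m}{32b^2}\ge\xi+2\ln(NKQ)\ge\xi+\ln(24NJbQ).$$
Therefore $6NJbp\le\frac14$, and $NJb\delta\le\frac14$ by (8). The conclusion of Lemma 4 thus holds with probability at least $\frac12$.

Suppose $R<J(h+1)$. The outputs are then queries made in a phase at most $J(h+1)$. On the event of Lemma 4, none of them is a $J$-hit. By Lemma 3, each of the at least $N/3$ seekers $v$ of level $J$ has $\|\nabla f(\hat x_v)\|\ge\nu/10$.

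By smoothness, every $\mathbf x$ satisfies
$$\frac1N\sum_v\|\nabla f(x_v)\|^2\le2\Big\|\frac1N\sum_i\nabla f_i(x_i)\Big\|^2+\frac{2\bar M^2}{N^2}\sum_{v,i}\|x_v-x_i\|^2\le4\operatorname{Err}(\mathbf x).$$
Averaging over the draw and the seeds,
$$\mathbb E\operatorname{Err}(\hat{\mathbf x})\ge\frac14\cdot\frac12\cdot\frac13\cdot\frac{\nu^2}{100}=\frac{25}{24}\epsilon .$$
So the protocol fails to be $\epsilon$-accurate on some instance. We conclude that $R\ge J(h+1)\ge K(h+1)/(35000\ell)$. ∎

### G. Proof of Lemma 5

There is a $\lambda_0>0$ such that, for every even $n_0\ge4$, some connected cubic graph on $n_0$ vertices has all nonzero Laplacian eigenvalues at least $\lambda_0$. For large $n_0$, this follows from Friedman's theorem [21]: for each $\eta>0$, a random cubic graph has second adjacency eigenvalue at most $2\sqrt2+\eta$ with probability tending to one. For the finitely many remaining sizes, take any connected cubic graph.

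Replace each edge by a path whose length lies between $l$ and $2l$. This realizes every integer
$$N\in\big[n_0(3l-1)/2,\ n_0(6l-1)/2\big].$$
These intervals overlap for consecutive even $n_0\ge4$, so they cover all $N\ge6l$.

Let $\varphi$ be a function on the nodes, shifted to have mean zero on the original vertices. Let $\mathcal D$ be the sum of its squared differences over all edges, and let $\mathcal D_\pi$ be the part on the path $\pi$. Any two values on $\pi$ have squared difference at most $2l\mathcal D_\pi$. Hence the sum of $\varphi^2$ over the original vertices is at most $2l\mathcal D/\lambda_0$.

An interior node $w$ of a path $\pi$ with endpoint $o$ satisfies $\varphi(w)^2\le2\varphi(o)^2+4l\mathcal D_\pi$. Summing,
$$\sum_w\varphi(w)^2\le(1+12l)\frac{2l\mathcal D}{\lambda_0}+8l^2\mathcal D\le\Big(\frac{26}{\lambda_0}+8\Big)l^2\mathcal D .$$
Centering $\varphi$ over all nodes can only decrease the left side. The largest Laplacian eigenvalue is at most $6$. The eigengap is therefore at most $\gamma_0l^2$, with $\gamma_0=6(26/\lambda_0+8)$.

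A nonbacktracking walk has at most three first steps. Afterwards it branches only at original vertices, which are at least $l$ steps apart. Thus at most $3\cdot2^{\lceil t/l\rceil}$ nodes lie at distance $t\ge1$ from a given node, and
$$b_+(kl)\le1+3l\sum_{j=1}^k2^j\le6l\,2^k .\qquad∎$$

### H. Proof of Theorem 3

**(i) Upper bound.** Take $h=0$. For large $C$, condition (5) holds and $T+1\le Q$. By (1),
$$\frac{dK}\mu\le4\bar dK\Big(1+\frac1\xi\Big)^2\ln\frac1\delta\le4\bar d\Lambda^2\le\bar d^{\,2}.$$
Theorem 1 gives a strongly private, $\epsilon$-accurate protocol with $O(K\sqrt\gamma\ln\bar d)$ rounds on every admissible graph.

**(ii) Lower bound.** Put
$$l=\big\lfloor\sqrt{\gamma/\gamma_0}\big\rfloor,\qquad k=\big\lfloor\tfrac14\log_2\bar d\big\rfloor,\qquad h=kl .$$
For large $C$, we have $l,k\ge1$. Since $\mu\le\xi/4$, we also have $N\ge\bar d\ge\gamma\ge6l$. The graph of Lemma 5 therefore exists, its scaled Laplacian satisfies Assumption 2, and
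$$b_+(h)^2\le36l^2\sqrt{\bar d}\le\gamma\sqrt{\bar d}.$$

The condition on $\delta$ in (8) holds because $b_+(h)\le N$. Since $K\le1/\delta$,
$$\frac{C_0K}{s^2}\,b_+(h)^2\big(\xi+\ln(NKQ)\big)\le C_0\Lambda\sqrt{\bar d}\,(1+\xi)\le d$$
once $C\ge C_0^2$. By Theorem 2, every weakly private, $\epsilon$-accurate protocol on this graph needs at least $c_0Kkl=\Omega(K\sqrt\gamma\ln\bar d)$ rounds.

Strong privacy implies weak privacy, so both bounds hold for both notions. ∎
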